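# GAUSSIAN MARKOV DISTRIBUTIONS WITH GIVEN MARGINALS: A LEAST SQUARES PROOF

Claude

*Autonomous unpublished manuscript*

Let $L$ and $M$ be positive definite matrices indexed by the vertices of a finite graph. A theorem of Speed and Kiiveri states that exactly one positive definite matrix agrees with $L$ on the diagonal and the edges while its inverse agrees with $M$ elsewhere. We prove this by imposing the first set of conditions and minimising the sum of squared errors in the second. One elementary inequality shows both that the minimum is zero and that the solution is unique. No determinant, entropy or convexity is used. The same calculation gives an explicit iteration which, for a small enough step, converges geometrically to the solution.

*Key words and phrases.* Covariance selection, positive definite completion, prescribed marginals, least squares.

**1. Introduction.** Fitting a covariance selection model [Dempster (1972)] means finding a positive definite matrix $K$ from some of its elements and the complementary elements of $K^{-1}$. Theorem 1 of Speed and Kiiveri (1986) says that this problem has exactly one solution when the diagonal of $K$ is among the data and each set of data comes from a positive definite matrix. They obtain the solution as the limit of a cyclic algorithm, whose convergence they prove with the $I$-divergence of Csiszár (1975). They also point to a proof through exponential families [Barndorff-Nielsen (1978)].

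The simplest earlier proof known to us maximises an entropy, $\log\det K-\operatorname{tr}(MK)$, over the matrices having the given elements. For inverses with prescribed zeros see Grone et al. (1984), Uhler (2017) and Dolinsky and Zuk (2026); for general $M$ see Bakonyi and Woerdeman (1995). That proof rests on the boundary behaviour, the gradient and the strict concavity of $\log\det$. Our purpose is to show that the theorem can be proved from the equations themselves, without introducing this function.

Section 2 contains the matrix algebra we need and Section 3 proves the theorem. Neither depends on any cited result. The uniqueness argument is old: we believe it goes back to Fiedler (1960), and the inequality behind it is extended in Belmega et al. (2009). What we add is the observation that the same inequality gives existence. We have not seen this existence proof elsewhere, although its devices are familiar.

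The rest of the paper is not needed for the theorem. Section 4 turns the proof into an algorithm and allows unprescribed diagonal elements. Section 5 compares the proof with the earlier ones and gives the sources of its devices.

**2. Some facts about positive definite matrices.** All matrices are real, with rows and columns indexed by a finite nonempty set $C$, and $\mathscr P$ denotes the symmetric positive definite ones. We write

$$\langle A,B\rangle=\sum_{\alpha,\beta}A(\alpha,\beta)B(\alpha,\beta)=\operatorname{tr}(A^TB),\qquad \|A\|^2=\langle A,A\rangle .$$

For $A\in\mathscr P$ let $\lambda(A)>0$ be the least value of $\mathbf x^TA\mathbf x$ over unit vectors $\mathbf x$. Multiplying out shows that, whenever the inverses exist,

$$K^{-1}-(K+D)^{-1}=K^{-1}D(K+D)^{-1}. \tag{1}$$

LEMMA 1. *Let $A,B\in\mathscr P$. Then*

(a) $\langle D,ADB\rangle>0$ *for every matrix* $D\ne0$;

(b) $\|B\|\le\operatorname{tr}B\le\langle A,B\rangle/\lambda(A)$.

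PROOF. By completing squares, write $A=\sum_i\mathbf u_i\mathbf u_i^T$ and $B=\sum_j\mathbf v_j\mathbf v_j^T$, where $(\mathbf u_i)$ and $(\mathbf v_j)$ are bases. Then $\langle D,ADB\rangle=\sum_{i,j}(\mathbf u_i^TD\mathbf v_j)^2$, which gives (a). For (b), the triangle inequality gives $\|B\|\le\sum_j\mathbf v_j^T\mathbf v_j=\operatorname{tr}B$, while $\langle A,B\rangle=\sum_j\mathbf v_j^TA\mathbf v_j\ge\lambda(A)\operatorname{tr}B$. □

**3. Gaussian distributions with given clique marginals.** Let $\mathbf C=(C,E(\mathbf C))$ be a simple graph and $\tilde{\mathbf C}$ its complement. A *clique* is a maximal set of pairwise adjacent vertices, an isolated vertex counting as one. We write $K_c$ for the submatrix of $K$ on $c\times c$. In terms of centred Gaussian distributions, condition (i′) below fixes the marginals on the cliques. When $M=I$, condition (ii) is the Markov property over $\mathbf C$.

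THEOREM 1 [Speed and Kiiveri (1986)]. *For any $L,M\in\mathscr P$ there is exactly one $K\in\mathscr P$ such that*

(i) $K(\alpha,\beta)=L(\alpha,\beta)$ *whenever* $\alpha=\beta$ *or* $\{\alpha,\beta\}\in E(\mathbf C)$;

(ii) $K^{-1}(\alpha,\beta)=M(\alpha,\beta)$ *for all other* $(\alpha,\beta)$.

*These conditions are respectively equivalent to*

(i′) $K_c=L_c$ *for every clique $c$ of* $\mathbf C$;

(ii′) $(K^{-1})_{\tilde c}$ *and* $M_{\tilde c}$ *agree off the diagonal for every clique $\tilde c$ of* $\tilde{\mathbf C}$.

PROOF. The equivalences hold because every vertex and every edge of a graph lies in a clique.

Call the positions in (ii) *free*, and let $V$ be the space of symmetric matrices vanishing at all other positions. Let $\mathscr F=\{K\in\mathscr P:K-L\in V\}$. This is the set of solutions of (i), and it contains $L$. Define the *residual* $R(K)\in V$ to be equal to $K^{-1}-M$ at the free positions. Then

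$$\langle D,R(K)\rangle=\langle D,K^{-1}-M\rangle\qquad\text{for } D\in V, \tag{2}$$

and we must show that $R$ has exactly one zero in $\mathscr F$.

*There is at most one zero.* If $K$ and $K+D$ are zeros, then $D\in V$, and (2) and (1) give

$$0=\langle D,K^{-1}-(K+D)^{-1}\rangle=\langle D,K^{-1}D(K+D)^{-1}\rangle .$$

Hence $D=0$ by Lemma 1(a).

*The minimum of $\|R\|$ on $\mathscr F$ is attained.* Every $K\in\mathscr F$ has trace $\tau=\operatorname{tr}L$, so $\|K\|\le\tau$ by Lemma 1(b). The same lemma and (2), with $D=L-K$, give

$$\lambda(L)\|K^{-1}\|\le\langle L,K^{-1}\rangle=|C|+\langle L-K,M+R(K)\rangle\le|C|+2\tau\bigl(\|M\|+\|R(K)\|\bigr). \tag{3}$$

So along a minimising sequence both $K_n$ and $K_n^{-1}$ are bounded, and along a subsequence both converge. The two limits have product $I$. Hence $K=\lim K_n$ is invertible as well as positive semidefinite, so it lies in $\mathscr F$ and minimises $\|R\|$.

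*The minimum is zero.* For this $K$ put $D=R(K)$. For small $t>0$ we have $K+tD\in\mathscr F$, and (1) gives $(K+tD)^{-1}=K^{-1}-tK^{-1}DK^{-1}+o(t)$. Subtracting $M$ and summing squares over the free positions, we obtain

$$\|R(K+tD)\|^2=\|R(K)\|^2-2t\langle D,K^{-1}DK^{-1}\rangle+o(t). \tag{4}$$

By Lemma 1(a) this contradicts minimality unless $D=0$. □

EXAMPLE 1. Take two nonadjacent vertices and $L=I$. A member of $\mathscr F$ is determined by $x=K(1,2)\in(-1,1)$, and the free element of its residual is $-x/(1-x^2)-M(1,2)$. This function is unbounded at both ends of the interval and has negative slope throughout. Relations (3) and (4) are the general forms of these two properties.

When $L$ is a nonsingular sample covariance matrix and $M=I$, conditions (i) and (ii) are the likelihood equations of Dempster (1972).

**4. An algorithm and an extension.** Speed and Kiiveri favoured their proof because it leads to algorithms that need no Newton steps. The proof above also leads to one.

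*4.1. Adding the residual.* Relation (4) suggests repeatedly adding to $K$ a small multiple of its residual. Keeping the notation of Section 3, put

$$r=\|R(L)\|,\qquad b=\frac{|C|+2\tau(\|M\|+r)}{\lambda(L)} .$$

Note that $r\le b$, since $\tau\ge\lambda(L)$.

PROPOSITION 1. *Let $L,M\in\mathscr P$ and $0<\varepsilon\le1/(2b^2)$. The sequence $K_0=L$, $K_{n+1}=K_n+\varepsilon R(K_n)$ stays in $\mathscr F$ and converges to the matrix $K$ of Theorem 1. With $q=1-\varepsilon/\tau^2$,*

$$\|K_n-K\|\le\tau^2\|R(K_n)\|\le\tau^2rq^n. \tag{5}$$

PROOF. Suppose that $K_n\in\mathscr F$ and that $D=R(K_n)$ has norm at most $r$, as is true for $n=0$. By (3), the eigenvalues of $K_n$ lie in $[1/b,\tau]$. Since $\|\varepsilon D\|\le1/(2b)$, those of $K_{n+1}$ are at least $1/(2b)$. Hence $K_{n+1}\in\mathscr F$, and its eigenvalues are at most $\tau$.

By (1), $R(K_{n+1})$ agrees at the free positions with $D-\varepsilon K_n^{-1}DK_{n+1}^{-1}$. Take orthonormal eigenbases $(\mathbf u_i)$ of $K_n$ and $(\mathbf v_j)$ of $K_{n+1}$, with eigenvalues $k_i$ and $k'_j$. The matrices $\mathbf u_i\mathbf v_j^T$ form an orthonormal basis of the space of all matrices. The map $X\mapsto X-\varepsilon K_n^{-1}XK_{n+1}^{-1}$ multiplies them by the numbers $1-\varepsilon/(k_ik'_j)$, which lie in $[0,q]$. Therefore

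$$\|R(K_{n+1})\|\le q\|R(K_n)\|,$$

and the induction continues.

The steps from $K_n$ onwards have total length at most $\varepsilon\|R(K_n)\|/(1-q)=\tau^2\|R(K_n)\|$. So the sequence has a limit $K$ satisfying (5). Its eigenvalues are at least $1/b$, whence $K\in\mathscr F$ and $R(K)=0$. □

This proof does not assume that a solution exists, so it also establishes existence without compactness or differentiation.

*4.2. Unprescribed diagonal elements.* The fixed diagonal served in Section 3 only to keep $K$ bounded. The positive definiteness of $M$, so far unused, can do this instead.

PROPOSITION 2. *Let $V$ be any linear space of symmetric matrices and let $L,M\in\mathscr P$. There is exactly one $K\in\mathscr P$ with $K-L\in V$ and $K^{-1}-M$ orthogonal to $V$.*

PROOF. Define $\mathscr F$ as before, and let $R(K)$ be the orthogonal projection of $K^{-1}-M$ on $V$. Then (2), (4) and the proof of uniqueness remain valid. By (2),

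$$\langle K-L,R(K)\rangle=|C|+\langle L,M\rangle-\langle M,K\rangle-\langle L,K^{-1}\rangle .$$

Lemma 1(b) gives $\langle M,K\rangle\ge\lambda(M)\|K\|$ and $\langle L,K^{-1}\rangle>0$. So there is a $\rho>0$ such that $\langle K-L,R(K)\rangle<0$ for all $K\in\mathscr F$ with $\|K-L\|=\rho$.

Now minimise $\|R\|$ over the part of $\mathscr F$ in the ball $\|K-L\|\le\rho$. The minimum is attained, by (3) with $\rho$ in place of $2\tau$. At a minimiser, the choice of $\rho$ keeps $K+tR(K)$ in the ball for small $t>0$. Thus (4) and Lemma 1(a) force $R(K)=0$. □

When the nonzero members of $V$ are indefinite, this is the real case of the theorem of Bakonyi and Woerdeman (1995). Taking $V$ to consist of the symmetric matrices vanishing at given positions, we see that the problem (9), (10) of Speed and Kiiveri (1986) has a unique solution, as does each step of their general cyclic algorithm. The convergence of that algorithm is a separate result, their Proposition 3, which we neither use nor reprove.

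**5. Some comments about the other proofs.** The entropy proof begins by finding a function whose stationarity conditions are (ii), and this requires the derivative of the determinant. It then locates a maximum away from the singular matrices, proves strict concavity, and deduces that there is no other stationary point. Concavity is verified by diagonalisation [Uhler (2017, Proposition 3.1)] or by differentiating again [Dolinsky and Zuk (2026, Section 3.1)]. The second calculation amounts to (1) and Lemma 1(a).

Our proof keeps that calculation and drops the function, its derivative and the appeal to concavity. In place of the boundary behaviour of $\log\det$ it has the single line (3). A reader who takes the properties of $\log\det$ as known will find the two proofs similar in length. The saving is that none of those properties has to be established, and that the quantity minimised is simply the error in the equations to be solved.

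The devices we use come from elsewhere. Minimising a squared residual to solve an equation is a step in a standard proof of the inverse function theorem [Spivak (1965, Theorem 2-11)]. The orthogonality behind (3) is the usual way of bounding primal and dual variables in semidefinite programming. In spectral estimation, solutions of moment equations have been obtained from properties of the moment map, by homotopy [Georgiou (2006)] or by degree theory [Zhu and Baggio (2017)].

Finally, $R$ is the gradient of the entropy on $\mathscr F$, so the iteration of Section 4.1 is gradient ascent and is not new as a method. Its contraction factor is of the kind found by Guillot et al. (2012) and Dalal and Rajaratnam (2014, Theorem 3.5) for penalised likelihoods. Those authors measure the distance to an optimum already known to exist. Applying the estimate to the residual instead is what allows it to prove existence.

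## REFERENCES

BAKONYI, M. and WOERDEMAN, H. J. (1995). Maximum entropy elements in the intersection of an affine space and the cone of positive definite matrices. *SIAM J. Matrix Anal. Appl.* **16** 369–376.

BARNDORFF-NIELSEN, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley, Chichester.

BELMEGA, E.-V., LASAULCE, S. and DEBBAH, M. (2009). A trace inequality for positive definite matrices. *J. Inequal. Pure Appl. Math.* **10** (1), Article 5.

CSISZÁR, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DALAL, O. and RAJARATNAM, B. (2014). G-AMA: Sparse Gaussian graphical model estimation via alternating minimization. arXiv:1405.3034.

DEMPSTER, A. P. (1972). Covariance selection. *Biometrics* **28** 157–175.

DOLINSKY, Y. and ZUK, O. (2026). A unique inverse decomposition of positive definite matrices under linear constraints. arXiv:2601.18662.

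FIEDLER, M. (1960). Poznámka o positivně definitních maticích [A remark on positive definite matrices]. *Časopis Pěst. Mat.* **85** 75–77.

GEORGIOU, T. T. (2006). Relative entropy and the multivariable multidimensional moment problem. *IEEE Trans. Inform. Theory* **52** 1052–1066.

GRONE, R., JOHNSON, C. R., SÁ, E. M. and WOLKOWICZ, H. (1984). Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* **58** 109–124.

GUILLOT, D., RAJARATNAM, B., ROLFS, B. T., MALEKI, A. and WONG, I. (2012). Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532.

SPEED, T. P. and KIIVERI, H. T. (1986). Gaussian Markov distributions over finite graphs. *Ann. Statist.* **14** 138–150.

SPIVAK, M. (1965). *Calculus on Manifolds*. Benjamin, New York.

UHLER, C. (2017). Gaussian graphical models: An algebraic and geometric perspective. arXiv:1707.04345.

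ZHU, B. and BAGGIO, G. (2017). On the existence of a solution to a spectral estimation problem à la Byrnes–Georgiou–Lindquist. arXiv:1709.09012.
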